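# A Counting Proof of the Regret Bound for Unimodal Ranking Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the analysis of GRAB, the algorithm of Gauthier, Gaudel, Fromont and Lompo (2021) that learns from clicks how to place $K$ out of $L$ items on a web page. We give a short, self-contained proof of its $\mathcal O(L/\Delta\,\log T)$ regret bound, with the same algorithm, hypotheses and leading constant. The proof uses no maximal inequality, no stopping time and no auxiliary bandit algorithm. Its only probabilistic step builds one integrable random threshold from the fact that a binomial probability is at most 1. The rest is counting along a fixed trajectory. The argument also lowers the bound on the expected number of iterations with a sub-optimal leader from $\mathcal O(\log\log T)$ to $\mathcal O(1)$.

## 1. Introduction

An online recommender repeatedly fills $K$ positions with items from a catalog of size $L$ and sees which ones are clicked. Although there are $L!/(L-K)!$ possible displays, Gauthier et al. (2021) showed that only $L-1$ of them need contribute to the logarithmic term of the regret. Their algorithm, GRAB, computes the empirically best display, called the *leader*, and explores a small neighborhood of it that is itself learned from the clicks.

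The hard part of their analysis is to show that a sub-optimal display seldom leads. Their argument tracks the leader's best neighbors. When these have been played too little, it maps the current iteration back to an earlier one at which some estimate failed. It then bounds the multiplicity of that map and controls each type of failure separately.

In this paper, we count the plays of whichever display is chosen. Past a random threshold, a sub-optimal display that leads $N$ times allows each display only $\mathcal O(\log N)$ unforced plays. Yet about half of those $N$ iterations or more are unforced, so $N$ cannot be large. The same bound on plays, applied when the leader is optimal, gives the logarithmic term of the regret.

Section 2 reviews earlier analyses, and Sections 3 and 4 recall the setting and the algorithm. Section 5 proves the theorem from two lemmas, whose short proofs form the appendix.

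## 2. Related Work

Table 1 lists the analyses closest to this one.

*Table 1.* Bounds on the expected number of iterations with a sub-optimal leader.

| Analysis | Algorithm | Bound |
|---|---|---|
| This paper | GRAB | $\mathcal O(1)$ |
| Gauthier et al. (2021) | GRAB | $\mathcal O(\log\log T)$ |
| Combes & Proutière (2014) | OSUB | $\mathcal O(\log\log T)$ |
| Gauthier et al. (2022) | UniRank | $\mathcal O(\log\log T)$ |
| Delage & Gaudel (2025) | MAUB | $\mathcal O(\log\log T)$ |
| Trinh et al. (2020) | UTS | $\mathcal O(1)$ |
| Saber et al. (2020) | IMED-UB | $\mathcal O(1)$ |

The original proof for GRAB, the only one we know of, extends that of Combes & Proutière (2014). It imports their Lemma B.1 on deviations at random times, and the self-normalized inequality of Garivier & Cappé (2011, Theorem 10). Later work on rankings, matchings and matroids keeps the same architecture (Gauthier et al., 2022; Gaudel & Rodet, 2022; Delage & Gaudel, 2025).

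Constant bounds are known for other algorithms on a known graph. Trinh et al. (2020) obtain one for Thompson sampling, again by tracking the best neighbors. Saber et al. (2020) give a concise analysis through deterministic inequalities on numbers of plays, which is close to ours in spirit. Their inequalities come from redesigned indices and do not cover GRAB.

Several of our ingredients are borrowed.

- From Gauthier et al. (2021) we keep the final decomposition of the regret and the index comparison in Lemma 2. As they and Combes & Proutière do, we use forced plays to make the leader's estimates accurate.
- An integrable time after which an index stays above its mean minus $\varepsilon$ appears in the analysis of KL-UCB by Lattimore & Szepesvári (2020, Chapter 10), as does inequality (6).
- The moment bound (7) comes from the method of types and is standard in PAC-Bayesian theory (Seeger, 2002; Maurer, 2004).
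- Counting plays of under-sampled arms is a common device. Poiani et al. (2024) use it for unimodal best-arm identification.

Our contribution is to obtain accuracy and optimism from a single series, and to replace the analysis of sub-optimal leaders by the counting inequality (5). Everything we use is proved below.

## 3. Ranking with Semi-Bandit Feedback

Let $L\ge2$ and $1\le K\le L$, and write $[n]=\{1,\dots,n\}$. An *arm* $a=(a_1,\dots,a_K)$ is a list of $K$ distinct items of $[L]$, and $\mathcal A$ is the set of arms. We identify $a$ with its set of item–position *pairs* $\{(a_k,k):k\in[K]\}$.

At iteration $t$ the learner plays an arm $a(t)$. For each pair $e\in a(t)$ it observes an independent Bernoulli click with unknown mean $\rho_e\in[0,1]$. As usual, we draw the clicks in advance: each pair $e$ has an i.i.d. Bernoulli($\rho_e$) sequence, whose $s$-th term is revealed at the $s$-th display of $e$.

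Set $\mu_a=\sum_{e\in a}\rho_e$, $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The regret is
$$R(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_{a(t)}\Big].$$

### 3.1. Modeling Assumption

Given an ordering $\pi=(\pi_1,\dots,\pi_K)$ of the positions, the neighborhood $\mathcal N_\pi(a)$ consists of the arms obtained from $a$ by either

- swapping the items at positions $\pi_k$ and $\pi_{k+1}$, for some $k<K$, or
- replacing the item at position $\pi_K$ by an item that $a$ does not display.

It contains $L-1$ arms, each differing from $a$ in at most two positions. Let $\Pi_\rho(a)$ be the set of orderings $\pi$ such that $\rho_{a_{\pi_1},\pi_1}\ge\dots\ge\rho_{a_{\pi_K},\pi_K}$.

**Assumption 1** (Relaxed Unimodality; Gauthier et al., 2021). *Whenever $\mu_a<\mu^*$ and $\pi\in\Pi_\rho(a)$, some $a^+\in\mathcal N_\pi(a)$ satisfies $\mu_{a^+}>\mu_a$.*

## 4. GRAB Algorithm

Let $T_e(t)$ and $T_a(t)$ count the plays of the pair $e$ and of the arm $a$ strictly before iteration $t$. Thus $T_e(t)\ge T_a(t)$ for $e\in a$. Let $\hat\rho_e(t)$ be the average of the clicks observed on $e$ before $t$, or 0 if there are none.

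The leader at iteration $t$ is denoted $\tilde a(t)$, and its *clock* is
$$n(t)=|\{s\le t:\tilde a(s)=\tilde a(t)\}|.$$
With $g(n)=\log n+3\log\log n$ and $\mathrm{kl}(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$, the *index* of $e$ is
$$b_e(t)=\sup\big\{p\in[\hat\rho_e(t),1]:\ T_e(t)\,\mathrm{kl}(\hat\rho_e(t),p)\le g(n(t))\big\},$$
and $b_e(t)=1$ if $T_e(t)=0$.

> **Algorithm 1** GRAB (Gauthier et al., 2021). For $t=1,2,\dots$:
>
> 1. Choose a leader $\tilde a(t)$ maximizing $\sum_{e\in a}\hat\rho_e(t)$ over $a\in\mathcal A$.
> 2. Let $\tilde\pi(t)$ sort the positions by non-increasing value of $\hat\rho_e(t)$, $e\in\tilde a(t)$. The *candidates* are $\tilde a(t)$ and the arms of $\mathcal N_{\tilde\pi(t)}(\tilde a(t))$.
> 3. If $n(t)-1\in\{0,L,2L,\dots\}$, the iteration is *forced*: play $\tilde a(t)$.
> 4. Otherwise it is *free*: play a candidate $a$ maximizing $\sum_{e\in a}b_e(t)$.

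Among the first $m$ iterations led by a given arm, exactly $\lceil m/L\rceil$ are forced.

**Remark 1** (Conventions). The proof does not depend on how ties are broken, or on how the indices are defined when $n(t)\le2$. For $n\ge3$, the function $g$ is increasing and $g(n)\ge\log n$.

## 5. Theoretical Analysis

We state the theorem, then the two lemmas it rests on, and then prove it. As in the original statement, $\mathcal O(1)$ may depend on $(L,K,\rho)$ but not on $T$.

**Theorem 1** (Upper-Bound on the Regret of GRAB). *Suppose that Assumption 1 holds and that the optimal arm $a^*$ is unique. Let $\mathcal N^*=\bigcup_{\pi\in\Pi_\rho(a^*)}\mathcal N_\pi(a^*)$. For $T\ge3$, GRAB satisfies*

$$\forall a\in\mathcal N^*,\quad \mathbb E\Big[\sum_{t=1}^T\mathbb 1\{\tilde a(t)=a^*,\,a(t)=a\}\Big]\le\frac{8}{\Delta_a^2}(\log T+3\log\log T)+\mathcal O(1),\tag{1}$$

$$\mathbb E\Big[\sum_{t=1}^T\mathbb 1\{\tilde a(t)\ne a^*\}\Big]=\mathcal O(1),\tag{2}$$

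$$\mathbb E\Big[\sum_{t=1}^T\mathbb 1\{\tilde\pi(t)\notin\Pi_\rho(\tilde a(t))\}\Big]=\mathcal O(1),\tag{3}$$

*and therefore*

$$R(T)\le\sum_{a\in\mathcal N^*}\frac8{\Delta_a}(\log T+3\log\log T)+\mathcal O(1).\tag{4}$$

Theorem 1 of Gauthier et al. (2021) is stated with $\Pi_\rho(a^*)=\{\pi^*\}$. In that case $\mathcal N^*=\mathcal N_{\pi^*}(a^*)$ has $L-1$ elements, and (4) is $\mathcal O(L/\Delta_{\min}\,\log T)$ with $\Delta_{\min}=\min_{a\in\mathcal N^*}\Delta_a$. Hence (1)–(4) imply all four of their conclusions.

Let $\delta$ be the smallest positive number of the form $\mu_a-\mu_{a'}$ or $\rho_e-\rho_{e'}$. Since $a^*$ is unique, $\rho$ is not constant, so $0<\delta\le1$. We fix
$$\varepsilon=\frac{\delta}{4K}.$$

The first lemma contains all the probability in the proof. It is proved in Appendix A.

**Lemma 1** (One Threshold for Accuracy and Optimism). *There is a random integer $M\ge3$ with $\mathbb E[M]<\infty$ such that, almost surely, for every pair $e$ and iteration $t$:*

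*(i) if $T_e(t)\ge M$, then $|\hat\rho_e(t)-\rho_e|\le\varepsilon$;*

*(ii) if $n(t)\ge M$, then $b_e(t)\ge\rho_e-\varepsilon$.*

The second lemma is a deterministic consequence of the first, proved in Appendix B. It holds whichever arm is the leader.

**Lemma 2** (Upper-Bound on the Plays of an Inferior Candidate). *Let $t$ be a free iteration with $n(t)\ge M$, and let $a=a(t)$. If some candidate $a'$ has $\mu_{a'}>\mu_a$, then*
$$T_a(t+1)\le M+\frac{2\,|a\setminus a'|^2}{(\mu_{a'}-\mu_a)^2}\,g(n(t)).$$

*Proof of Theorem 1.* Fix a trajectory on which Lemma 1 holds. Each play of $a$ increments $T_a$, so for every $x\ge0$,

$$\text{at most $x$ iterations satisfy both } a(t)=a \text{ and } T_a(t+1)\le x.\tag{$\star$}$$

Call an iteration *early* if $n(t)\le LM$, and *late* otherwise. Each arm leads at most $LM$ early iterations. At a late iteration the leader has already had at least $M$ forced plays, so by Lemma 1(i) each of its pairs is estimated to within $\varepsilon$.

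**Ordering of positions.** At a late iteration, if two pairs of the leader satisfy $\rho_e>\rho_{e'}$, then $\hat\rho_e(t)-\hat\rho_{e'}(t)\ge\delta-2\varepsilon>0$. Hence $\tilde\pi(t)\in\Pi_\rho(\tilde a(t))$. The sum in (3) is therefore at most $|\mathcal A|LM$, and taking expectations proves (3).

**Sub-optimal leader.** Fix $\tilde a\ne a^*$, and let $N$ be the number of iterations $t\le T$ that it leads. Suppose that $N>LM$. Consider a late free iteration $t$ among these, and put $a=a(t)$. There are two cases.

- If $\mu_a>\mu_{\tilde a}$, then $T_a(t)<M$. Otherwise the pairs of both arms would be estimated to within $\varepsilon$. The estimated reward of $a$ would then exceed that of the leader by at least $\delta-2K\varepsilon>0$, which is impossible.
- If $\mu_a\le\mu_{\tilde a}$, we use $\tilde\pi(t)\in\Pi_\rho(\tilde a)$. Assumption 1 gives a candidate $a^+$ with $\mu_{a^+}\ge\mu_{\tilde a}+\delta\ge\mu_a+\delta$, and Lemma 2 applies with $a'=a^+$.

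Since $n(t)\le N$, both cases give $T_a(t+1)\le M+2K^2g(N)/\delta^2$. We now add up the early iterations, the forced ones and, using $(\star)$ for each arm, the late free ones:
$$N\le LM+\Big(\frac N2+1\Big)+|\mathcal A|\Big(M+\frac{2K^2}{\delta^2}\,g(N)\Big).\tag{5}$$
As $g(n)=o(n)$, there is a constant $C\ge0$, depending only on $L$, $K$ and $\delta$, such that $2|\mathcal A|K^2g(n)/\delta^2\le n/4+C$ for all $n\ge3$. Thus
$$N\le4(L+|\mathcal A|)M+4C+4.$$
This bound also holds when $N\le LM$. Taking expectations and summing over $\tilde a$ proves (2).

**Optimal leader.** Fix $a\in\mathcal N^*$. An iteration $t\le T$ with $\tilde a(t)=a^*$ and $a(t)=a$ is free, because $a\ne a^*$. If it is late, Lemma 2 with $a'=a^*$, $|a\setminus a^*|\le2$ and $n(t)\le T$ gives $T_a(t+1)\le M+8g(T)/\Delta_a^2$. By $(\star)$, the sum in (1) is at most $LM+M+8g(T)/\Delta_a^2$, and taking expectations proves (1).

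**Regret.** An iteration counted in (2) or (3) costs at most $K$. At any other iteration, the leader is $a^*$ and the arm played lies in $\{a^*\}\cup\mathcal N^*$. Multiplying (1) by $\Delta_a$ and summing over $a\in\mathcal N^*$ gives (4). ∎

### 5.1. Discussion

Lemma 1(ii) holds whatever the number of samples of $e$, and whichever arm was leading when they were collected. This removes the need to compare GRAB with a separate bandit algorithm run on the neighborhood of $a^*$. Trinh et al. (2020) point out that such comparisons require care, because the statistics also change under other leaders. Likewise, (5) never counts the plays of $a^+$. Ties between neighbors and changes of neighborhood therefore need no separate treatment.

Two refinements follow with no new argument.

- The proof uses only that $g$ is non-decreasing and that $\log n\le g(n)=o(n)$. Running GRAB with $g(n)=\log n$ thus removes the $\log\log T$ terms from (1) and (4).
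- Taking $\varepsilon=\eta\delta/(2K)$ with $0<\eta\le1/2$ turns the constant 8 into $2/(1-\eta)^2$. Letting $\eta\to0$ gives $\limsup_{T\to\infty}R(T)/\log T\le\sum_{a\in\mathcal N^*}2/\Delta_a$.

We have not optimized the terms that are constant in $T$, which the original theorem also leaves unspecified. In both proofs they involve a sum over all possible leaders. Their dependence on $|\mathcal A|$ and on the gaps is cruder here: for instance, Appendix A gives $\mathbb E[M]\le4+4LK/\varepsilon^6$.

## 6. Conclusion

The regret bound of GRAB follows from one integrable threshold and one bound on the plays of an inferior candidate. Under the optimal leader, that bound gives the logarithmic term. Under any other leader, it limits how long that arm can lead. The argument uses little of the structure of rankings, so it may also shorten the analyses of other algorithms derived from OSUB.

## A. Proof of Lemma 1 (One Threshold for Accuracy and Optimism)

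If $q$ lies between $x$ and $p$, then
$$\mathrm{kl}(x,p)\ge\mathrm{kl}(x,q)+2(p-q)^2.\tag{6}$$
For $x\le q\le p$, this follows by integrating $\partial_u\mathrm{kl}(x,u)=\frac{u-x}{u(1-u)}\ge4(u-q)$ over $(q,p)$. The other order is symmetric. The case $q=x$ is Pinsker's inequality.

Let $\bar X_{e,s}$ be the average of the first $s$ terms of the click sequence of $e$. For each value $x=j/s$ that it takes with positive probability,
$$\mathbb P(\bar X_{e,s}=x)\,\exp\big(s\,\mathrm{kl}(x,\rho_e)\big)=\binom sj x^j(1-x)^{s-j}\le1.$$
There are at most $s+1$ such values, so
$$\mathbb E\big[\exp\big(s\,\mathrm{kl}(\bar X_{e,s},\rho_e)\big)\big]\le s+1.\tag{7}$$

Define
$$W=\sum_{e}\sum_{s\ge1}\exp\big(s\,\mathrm{kl}(\bar X_{e,s},\rho_e)-s\varepsilon^2\big),\qquad M=3+\lceil W/\varepsilon^2\rceil.$$
By (7), $\mathbb E[W]\le LK\sum_{s\ge1}(s+1)\exp(-s\varepsilon^2)\le4LK/\varepsilon^4$. Hence $M$ is almost surely finite and $\mathbb E[M]<\infty$.

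Now fix $e$ and $t$, and write $s=T_e(t)$ and $x=\hat\rho_e(t)$. If $s=0$, then (i) is vacuous and (ii) holds because $b_e(t)=1$. Otherwise $x=\bar X_{e,s}$. No term of the series exceeds $W$, so
$$s\,\mathrm{kl}(x,\rho_e)\le s\varepsilon^2+\log W.\tag{8}$$

**Accuracy.** If $s\ge M$, then $\log W\le W\le s\varepsilon^2$. Pinsker's inequality and (8) give $2(x-\rho_e)^2\le2\varepsilon^2$, which is (i).

**Optimism.** Suppose that $n(t)\ge M$. If $x\ge\rho_e-\varepsilon$, then (ii) follows from $b_e(t)\ge x$. Otherwise $\rho_e-\varepsilon$ lies between $x$ and $\rho_e$. By (6), (8) and $W\le M\le n(t)$,
$$s\,\mathrm{kl}(x,\rho_e-\varepsilon)\le s\,\mathrm{kl}(x,\rho_e)-2s\varepsilon^2\le\log W\le g(n(t)).$$
The definition of the index then gives (ii). ∎

## B. Proof of Lemma 2 (Upper-Bound on the Plays of an Inferior Candidate)

Since $T_a(t+1)=T_a(t)+1$, the claim is immediate if $T_a(t)<M$. Assume that $T_a(t)\ge M$, and put
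$$d=|a\setminus a'|=|a'\setminus a|,\qquad D=\mu_{a'}-\mu_a\ge\delta,\qquad w=\sqrt{\frac{g(n(t))}{2T_a(t)}}.$$

For $e\in a$ we have $T_e(t)\ge T_a(t)\ge M$. Pinsker's inequality and Lemma 1(i) then give $b_e(t)\le\hat\rho_e(t)+w\le\rho_e+\varepsilon+w$. For $e\in a'$, Lemma 1(ii) gives $b_e(t)\ge\rho_e-\varepsilon$.

The arm $a$ maximizes the sum of indices over the candidates, and the pairs it shares with $a'$ cancel. Therefore
$$0\le\sum_{e\in a\setminus a'}b_e(t)-\sum_{e\in a'\setminus a}b_e(t)\le-D+2d\varepsilon+dw\le-\frac D2+dw,$$
where the last step uses $2d\varepsilon\le2K\varepsilon=\delta/2\le D/2$. This rearranges to $T_a(t)\le2d^2g(n(t))/D^2$. The claim follows since $T_a(t+1)=T_a(t)+1\le T_a(t)+M$. ∎
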